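# Satisfying Dataset Constraints with a Deterministic Linear Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh, Cotter, Gupta and Friedlander train linear classifiers under constraints on their prediction rates, but their guarantees apply to a rule that randomizes each prediction through a ramp. We ask how closely *any* deterministic linear classifier can reproduce that rule's rates on $k$ datasets of unit vectors, each with second moment at most $\rho I$. For fixed $k\ge3$, the worst-case error tends to the constant $0.0480\ldots$ as $\rho\to0$. We find the corresponding constant for every continuous link function, and it vanishes only for the probit. For the probit, the worst-case error is $\Theta(\min\{1,\sqrt{\rho\ln(1+k^2\rho)}\})$ when $k\ge\rho^{-1/2}$. For smaller $k$ it is of order $k\rho$, up to one logarithmic factor. Deterministic classifiers that need not be linear achieve $O(\sqrt k\,\rho)$, so linearity has a price of its own.

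## 1 Deterministic predictions

Requirements on coverage, churn, fairness and recall can be written as constraints on how often a classifier predicts positively on several datasets. Goh et al. [14] make these rates continuous by predicting positively with probability $\sigma(\langle w,x\rangle-b)$, where $\sigma$ is a ramp. Their feasibility and generalization guarantees concern this randomized rule. Their experiments favor the deterministic classifier obtained by thresholding, for which they give no guarantee.

Thresholding at zero can change a rate by almost $1/2$, for instance when all scores are barely positive. One might do better by also changing $w$ and $b$, especially in high dimension, where the features can stand in for coin flips. We determine how far this idea goes. The data are unit vectors with second moment at most $\rho I$, so $1/\rho$ is an effective dimension.

**The ramp:** No effective dimension is large enough. For every $\rho$, there are three coverage constraints that a ramp classifier meets exactly, while every deterministic linear classifier violates one of them by more than $4.8$ percentage points. The constant $0.0480\ldots$ is sharp as $\rho\to0$.

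**The probit:** Up to an affine change of the score, the Gaussian distribution function is the only link without such a loss. We give a deterministic procedure that rounds a probit classifier to a linear one, with error $O(k\rho\ln(e/\rho))$ on $k$ datasets. For few datasets this is far below the $\sqrt\rho$ fluctuations of random rounding.

**Linearity:** For $k\le\rho^{-1/2}$, an error of $\Omega(k\rho)$ is unavoidable, although Spencer's theorem gives nonlinear labelings with error $O(\sqrt k\,\rho)$. In this range our bounds differ by a factor of order $\ln(e/(k^2\rho))$, which we have not been able to remove. For larger $k$ they agree up to a constant factor.

**Generalization:** When the underlying distributions obey the same assumptions, a generalization bound for the ramp rule transfers to a deterministic linear classifier. With high probability, the additional error is $0.0480\ldots$ plus a term that vanishes with $\rho$ (Appendix D).

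## 2 Rounding problem

A dataset $D$ is a finite multiset in $\mathbb R^d$, and $\mathbb E_D$ denotes the average over it. We call a dataset, or a distribution, **$\rho$-spread** if its points are unit vectors and $\mathbb E_D[xx^\top]\preceq\rho I$. Throughout, $0<\rho\le1$. Some assumption of this kind is needed, since a deterministic rate on a single point is $0$ or $1$.

A **link** is a continuous nondecreasing $\sigma:\mathbb R\to[0,1]$ with limits $0$ and $1$. Two examples are $\sigma_{\rm ramp}(z)=\max\{0,\min\{1,\frac12+z\}\}$ and the probit link $\Phi$, the standard Gaussian distribution function. We write $\varphi=\Phi'$. The deterministic and randomized positive rates are
$$s(D;w,b)=\mathbb E_D\,\mathbf 1\{\langle w,x\rangle-b>0\},\qquad r_\sigma(D;w,b)=\mathbb E_D\,\sigma(\langle w,x\rangle-b).$$
A negative rate is one minus the positive rate.

**Problem 1 (Rounding to a deterministic linear classifier).** Given $D_1,\dots,D_k$ and $(w,b)$,
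$$\underset{w',\,b'}{\text{minimize}}\quad\max_{j}\ \bigl|s(D_j;w',b')-r_\sigma(D_j;w,b)\bigr|.$$

Let $\Gamma_\sigma(k,\rho)$ be the supremum of the optimal value over all dimensions, all $\rho$-spread datasets and all $(w,b)$. It bounds what is lost in returning from the relaxed problem of [14] to the discontinuous problem that motivates it. The regularizer in that problem plays no role, because $s$ is unchanged when $(w',b')$ is scaled down.

The loss has two parts. The first is the distance from the link to the probit family,
$$\kappa(\sigma)=\inf_{a,c\in\mathbb R}\ \sup_{z\in\mathbb R}\ |\sigma(z)-\Phi(az-c)|.$$

**Theorem 1.** *For every link $\sigma$, every $k\ge3$ and every $\rho$,*
$$\kappa(\sigma)\le\Gamma_\sigma(k,\rho)\le\kappa(\sigma)+\Gamma_\Phi(k,\rho).$$
*Three one-sided coverage constraints suffice for the lower bound. Moreover, $\kappa(\sigma)=0$ exactly when $\sigma(z)=\Phi(az-c)$ for some $a,c$, and $\kappa(\sigma_{\rm ramp})=0.0480\ldots$*

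The upper bound follows by rounding the probit classifier with parameters $(aw,ab+c)$. The other claims are proved in Section 4.1. The second part of the loss is the cost of rounding the probit itself.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that, for all $k\ge1$ and all $\rho$,*
$$c_0\min\Bigl\{1,\sqrt{\rho\ln(1+k^2\rho)}\Bigr\}\le\Gamma_\Phi(k,\rho)\le U(k,\rho),$$
*where*
$$U(k,\rho)=C_0\sqrt{\rho\ln(1+k^2\rho)}\,\Bigl(1+\max\Bigl\{0,\ln\frac1{k^2\rho}\Bigr\}\Bigr).$$

The lower bound is proved in Section 4.2, and the upper bound in Appendices B and C.

### 2.1 Rounding a probit classifier

We work in a slightly more general setting. Example $i$ has an arbitrary score $y_i\in\mathbb R$ and a unit vector $u_i\in\mathbb R^d$. There are $k$ weighted averages $\mathbb E_1,\dots,\mathbb E_k$ over the finitely many examples, with
$$\mathbb E_j[uu^\top]\preceq\rho I.\tag{1}$$
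A **move** replaces every $y_i$ by $\alpha y_i+\langle g,u_i\rangle$, for some $\alpha>0$ and $g\in\mathbb R^d$. A composition of moves is a move. In Problem 1 we take $u_i=x_i$ and $y_i=\langle w,x_i\rangle-b$, so moves keep the classifier linear.

We track the probit rates $F_j$ and the **activities** $A_j$:
$$F_j(y)=\mathbb E_j\Phi(y),\qquad A_j(y)=\mathbb E_j\varphi(y).$$
Since $\Phi(-|y|)\le2\varphi(y)$, thresholding changes the $j$th rate by at most $2A_j$, however ties are broken. The task is to shrink the activities while nearly preserving the rates. This is made possible by the identities
$$\Phi''+y\Phi'=0,\qquad\varphi''+y\varphi'=-\varphi.\tag{2}$$
They say that stretching the scores slightly, and adding a matching amount of noise, preserves the rates on average and shrinks the activities.

Noise also makes the rates fluctuate. We therefore remove it along the gradients of the quantities most in danger of growing too large. Each removed direction causes a drift, but (1) limits that drift to $O(\rho)$. Balancing drift against fluctuation gives the cost of halving the activities from level $t$:
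$$\Delta(t)=48\sqrt{\rho t\ln(1+k^2\rho/t)}.$$

**Algorithm 1.** The potential $\Omega$, projection $Q$ and step size $h$ are specified in Appendix B.

1. Set $t=1/2$.
2. While $\Delta(t)\le t$:
   - Construct $\Omega$ from $t$ and the current scores.
   - While $\max_jA_j(y)>t/2$: compute $Q$, and make the move that minimizes $\Omega$ among the $2d$ candidates $y_i\leftarrow(1+h^2)y_i\pm h\sqrt{2d}\,\langle q,u_i\rangle$, where $q$ is a column of $Q$.
   - Halve $t$.
3. Threshold the scores at zero.

The algorithm makes $\mathrm{poly}(d,k,1/\rho)$ moves. Evaluating $\Omega$ takes one pass over the data and two one-dimensional convex minimizations. We treat these operations as exact and do not analyze bit complexity.

### 2.2 Extensions

**Few constraints on many datasets:** Consider a convex combination of positive and negative probit rates on $\rho$-spread datasets. It is a single $F_j$, if each example of a negative rate is entered as $(-y_i,-u_i)$. Thus for an objective and $m$ constraints, each with coefficients summing to one, the upper bound holds with $k=m+1$.

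**Data that are not spread:** Forster [13] proved the following. If $n\ge N$ vectors $\tilde x_i\in\mathbb R^N$ are such that any $N$ of them are linearly independent, then for some invertible $M$ the vectors $u_i=M\tilde x_i/\|M\tilde x_i\|$ satisfy $\sum_iu_iu_i^\top=(n/N)I$.

Suppose that the $D_j$ are subsets of a set of $n\ge d+1$ points in general affine position. Take $\tilde x=(x,-1)$ and predict positively with probability $\Phi((\langle w,x\rangle-b)/\|M\tilde x\|)$. Moves keep the numerator affine in $x$, and (1) holds with
$$\rho=\min\Bigl\{1,\frac n{(d+1)\min_j|D_j|}\Bigr\}.$$
For a fixed number of datasets that each hold a constant fraction of the points, this rule can therefore be rounded with error $O(\ln(d+1)/d)$.

**Training with the probit:** A standard Gaussian is the product of the length $R$ of a three-dimensional Gaussian and an independent uniform variable on $[-1,1]$. Hence $\Phi(z)=\mathbb E\,\sigma_{\rm ramp}(z/(2R))$. If the bias is absent or treated as a feature, rescaled copies of each example make the ramp problem of [14] approximate the probit problem arbitrarily well.

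## 3 Related work

The reading of the ramp as a randomized prediction appears in Cotter et al. [9]. The connection between the probit and Gaussian perturbation of the weights is standard in PAC-Bayesian analysis [15, 19]. Later methods for rate constraints return mixtures of classifiers [2, 10], and so also randomize at prediction time.

The closest work is that of Cotter, Narasimhan and Gupta [11], who ask how well a deterministic classifier can match the rates of a stochastic one. They prove a lower bound and analyze thresholding and hashing. Hashing leaves the class of linear classifiers. If one allows this on finite data, discrepancy theory applies: a point of a $\rho$-spread dataset has weight at most $\rho$, so Spencer's theorem [22] and the rounding argument of [17] give a labeling with error $O(\sqrt k\,\rho)$. Theorems 1 and 2 show that no such result holds for linear classifiers. Ham-sandwich theorems with prescribed fractions [5] do produce a hyperplane, but assume well-separated sets.

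Side constraints also arise in rounding semidefinite programs. Raghavendra and Tan [21] use shifted Gaussian thresholds with a variance bound. Abbasi-Zadeh et al. [1] obtain sub-Gaussian tails from a Brownian rounding whose output need not be a halfspace. Both rely on concentration of a random rounding, which fluctuates by order $\sqrt\rho$ already on $1/\rho$ orthonormal points. Eldan and Naor [12] relate such diffusions to hyperplane rounding.

We borrow two ideas from algorithmic discrepancy: moving orthogonally to endangered constraints [18], and selecting those constraints with a regularized maximum [4, 16, 20]. Those algorithms freeze each coordinate once it is decided, which a linear classifier cannot do. The activities and the identities (2) take the place of freezing.

## 4 Hard instances

Both lower bounds pad the examples with a high-dimensional spherical component. Any linear function of that component looks Gaussian.

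A **template** is a pair $(z,\xi)$. Here $z\in\mathbb R$, and $\xi$ is a finitely supported random vector in $\mathbb R^p$ with $\|\xi\|^2\le\frac12$ and $\mathbb E\,\xi\xi^\top\preceq\frac\rho2I$. For $a,c\in\mathbb R$ and $v\in\mathbb R^p$, its **ideal rate** is
$$T(a,c,v)=\mathbb E\,\Phi\!\left(\frac{az-c+\langle v,\xi\rangle}{\sqrt{1-\|\xi\|^2}}\right).$$

**Lemma 1.** *Given templates $(z_j,\xi_j)_{j\le k}$ with a common $p$, and $\epsilon>0$, there are $\rho$-spread datasets $D_j$ and a vector $w$ such that:*

1. *$\langle w,x\rangle=z_j$ for all $x\in D_j$, so $r_\sigma(D_j;w,0)=\sigma(z_j)$.*
2. *For every $(w',b')$ there is $(a,c,v)$ with $|s(D_j;w',b')-T_j(a,c,v)|\le\epsilon$ for all $j$.*

The proof is in Appendix A. We also use that $\Gamma_\sigma$ is nondecreasing in $k$, since datasets may be repeated.

### 4.1 Three coverage constraints

We now finish the proof of Theorem 1. Taking $a=c=0$ shows that $\kappa(\sigma)\le\frac12$. For $0<\delta<\frac12$ and $z\in\mathbb R$, consider the closed convex sets
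$$\{(a,c):\Phi(az-c)\le\sigma(z)+\delta\},\qquad\{(a,c):\Phi(az-c)\ge\sigma(z)-\delta\}.$$
Each is a half-plane or the whole plane. Let $K_\delta$ be the intersection of all of them. Two distinct values of $z$ satisfy $\delta<\sigma(z)<1-\delta$, and their four sets already have compact intersection.

**The lower bound:** If $\delta<\kappa(\sigma)$, then $K_\delta$ is empty. By compactness, finitely many of the sets have empty intersection. By Helly's theorem in the plane, three of them do, say at $z_1,z_2,z_3$.

Apply Lemma 1 to the templates $(z_j,0)$. Require the positive rate on $D_j$ to be at most $\sigma(z_j)$, or at least $\sigma(z_j)$, according to the type of the $j$th set. The randomized classifier $(w,0)$ meets all three constraints with equality. Every deterministic linear classifier violates one by more than $\delta-\epsilon$. Letting $\delta\uparrow\kappa(\sigma)$ and $\epsilon\downarrow0$ gives the bound.

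**Uniqueness of the probit:** If $\kappa(\sigma)<\frac12$, the sets $K_\delta$ with $\delta>\kappa(\sigma)$ are nested, compact and nonempty. So the infimum defining $\kappa(\sigma)$ is attained. (If $\kappa(\sigma)=\frac12$, it is attained at $a=c=0$.) In particular, $\kappa(\sigma)=0$ exactly when $\sigma(z)=\Phi(az-c)$.

**The constant for the ramp:** Here $\sigma(-z)=1-\sigma(z)$, so the convex set $K_\delta$ is symmetric under $c\mapsto-c$. We may therefore take $c=0$, and consider only $a>0$ and $z\ge0$. The difference $\Phi(az)-\sigma_{\rm ramp}(z)$ vanishes at $0$, is concave on $[0,\frac12]$, and equals $-\Phi(-az)$ for $z\ge\frac12$. Hence
$$\kappa(\sigma_{\rm ramp})=\min_{a>0}\ \max\Bigl\{\Phi(-a/2),\ \max_{0\le z\le1/2}\bigl(\Phi(az)-\tfrac12-z\bigr)\Bigr\}.$$
The first term decreases in $a$ and the second is nondecreasing. Numerically, they meet at $a=3.328\ldots$ with value $0.0480\ldots$ ∎

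For a concrete instance, take scores $-0.226$, $0.226$ and $0.5$. Require coverage at least $0.274$, at most $0.726$, and at least $1$, respectively. Meeting the first two to within $0.048$ forces $-0.226a-c\ge-0.7521$ and $0.226a-c\le0.7521$. Then $0.5a-c\le1.664$, and $\Phi(1.664)<0.952$.

### 4.2 Many coverage constraints

To imitate the probit, a deterministic classifier must draw its noise from the features. The next construction uses most of its datasets to forbid significant weight on $p$ particular features. One further dataset has a fraction $p\rho/2$ of its squared norm in those features, and so receives too little noise.

**Lemma 2.** *Let $B,H\ge1$ be integers with $BH\rho\le1$ and $B5^H+3\le k$. Then*
$$\Gamma_\Phi(k,\rho)\ge\tfrac1{160}\min\bigl\{BH\rho,\sqrt{H\rho}\bigr\}.$$

*Proof.* Put $p=BH$, $\beta=\sqrt{\rho/2}$ and $q=p\beta^2\le\frac12$. Split $\mathbb R^p$ into $B$ coordinate blocks of dimension $H$. The unit sphere of each block has a $\frac12$-net of at most $5^H$ points. Let $\mathcal N$ be the union of these nets. We use the following templates:

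- $(0,0)$ and $(1,0)$;
- $(0,\beta u)$ for each $u\in\mathcal N$;
- $(1,\xi)$, with $\xi$ uniform on the $2p$ signed coordinate vectors of length $\sqrt q$, so that $\mathbb E\,\xi=0$ and $\mathbb E\,\xi\xi^\top=\beta^2I$.

Fix any $\delta>\Gamma_\Phi(k,\rho)$. It suffices to prove the bound for $\delta$, and we may assume $\delta\le0.01$. By Lemma 1, some $(a,c,v)$ has $|T_j(a,c,v)-\Phi(z_j)|\le\delta$ for every template.

If $|\Phi(y)-\frac12|\le\delta$, then $|y|\le3\delta$. The templates with $z=0$ thus give $|c|\le3\delta$ and $\beta|\langle v,u\rangle|\le6\delta$ for $u\in\mathcal N$. By the net property, each block of $\beta v$ has norm at most $12\delta$, so
$$\beta^2\|v\|^2\le144B\delta^2.$$

Let $y=a-c$. The template $(1,0)$ gives $|\Phi(y)-\Phi(1)|\le\delta$, so $0.9\le y\le1.1$. For the last template, Taylor's theorem with $|\Phi''|\le\frac14$ and $\mathbb E\,\xi=0$ gives
$$T(a,c,v)\ \ge\ \Phi\Bigl(\frac y{\sqrt{1-q}}\Bigr)-\frac{\beta^2\|v\|^2}{8(1-q)}\ \ge\ \Phi(y)+\frac q{20}-36B\delta^2.$$
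The second step uses $y/\sqrt{1-q}-y\ge0.45q$ and $\varphi\ge0.118$ on $[0,1.1\sqrt2]$.

The left side is at most $\Phi(y)+2\delta$. Therefore $BH\rho/40\le2\delta+36B\delta^2$, so either $\delta\ge BH\rho/160$ or $\delta\ge\sqrt{H\rho/2880}$. ∎

*Proof of the lower bound in Theorem 2.* Write $G=\min\{1,\sqrt{\rho\ln(1+k^2\rho)}\}$, and note that $G\le k\rho$.

*Case $k\le9$.* Take $n=\lceil1/\rho\rceil$ orthonormal points, with $w=0$ and $\Phi(-b)=1/(2n)$. Deterministic rates are multiples of $1/n$, so the error is at least $\rho/4\ge G/36$.

*Case $k\ge10$ and $k\sqrt\rho\le25$.* Apply Lemma 2 with $H=1$ and $B=\lfloor\min\{k/10,\rho^{-1/2}\}\rfloor$. Then $5B+3\le k$ and $\sqrt\rho\ge B\rho\ge k\rho/50\ge G/50$.

*Case $k\sqrt\rho>25$.* Apply Lemma 2 with
$$H=\min\bigl\{\lfloor\log_5(k\sqrt\rho)\rfloor-1,\ \lfloor1/\rho\rfloor\bigr\},\qquad B=\lfloor(H\rho)^{-1/2}\rfloor.$$
Then $B5^H\le k/5$ and $\frac12\sqrt{H\rho}\le BH\rho\le1$. Finally, $H\rho\ge G^2/10$. ∎

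## References

1. S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. arXiv:1812.07769.
2. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
3. K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
4. N. Bansal, A. Laddha, S. Vempala. A unified approach to discrepancy minimization. *APPROX/RANDOM*, 2022.
5. I. Bárány, A. Hubard, J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete Comput. Geom.*, 2008.
6. H. J. Brascamp, E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 1976.
7. W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
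8. V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
9. A. Cotter, S. Shalev-Shwartz, N. Srebro. Learning optimally sparse support vector machines. *ICML*, 2013.
10. A. Cotter et al. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. *JMLR*, 2019.
11. A. Cotter, H. Narasimhan, M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019.
12. R. Eldan, A. Naor. Krivine diffusions attain the Goemans–Williamson approximation ratio. Preprint, 2019.
13. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
14. G. Goh, A. Cotter, M. Gupta, M. Friedlander. Satisfying real-world goals with dataset constraints. *NIPS*, 2016. arXiv:1606.07558.
15. J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.
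16. A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
17. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
18. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
19. D. McAllester, J. Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. *NIPS*, 2011.
20. L. Pesenti, A. Vladu. Discrepancy minimization via regularization. arXiv:2211.05509.
21. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
22. J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.

## A From templates to datasets

*Proof of Lemma 1.* Let $V$ be uniform on the unit sphere of $\mathbb R^N$, independent of the $\xi_j$. For small $\theta>0$, let $\mathcal D_j$ be the law of the unit vector
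$$x=(\theta z_j,\ \xi_j,\ \nu_jV),\qquad\nu_j=\sqrt{1-\theta^2z_j^2-\|\xi_j\|^2}.$$
The vector $w=(1/\theta,0,0)$ has the first property.

The second moment of the first two blocks tends to $\mathrm{diag}(0,\mathbb E\,\xi_j\xi_j^\top)$ as $\theta\to0$. The last block is uncorrelated with them and has second moment at most $I/N$. So for small $\theta$ and large $N$, all eigenvalues of the second moment are strictly below $\rho$.

Consider a classifier $w'=(a/\theta,v,g)$, $b'=c$, with $g\ne0$, scaled so that $\|g\|=\sqrt N$. Its rate on $\mathcal D_j$ is
$$\mathbb E\,\Phi_N\bigl((az_j-c+\langle v,\xi_j\rangle)/\nu_j\bigr),$$
where $\Phi_N$ is the distribution function of $\sqrt N\,V_1$. We have $\Phi_N\to\Phi$ uniformly, and $\sup_y|\Phi(\alpha y)-\Phi(y)|\to0$ as $\alpha\to1$. For small $\theta$ and large $N$, this rate is therefore within $\epsilon/2$ of $T_j(a,c,v)$, uniformly in $(a,c,v)$.

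Fix such $\theta$ and $N$, and let $D_j$ be a large i.i.d. sample from $\mathcal D_j$. Almost surely, empirical second moments converge, and empirical measures of halfspaces converge uniformly [8]. So some samples are $\rho$-spread and change every rate by at most $\epsilon/2$.

On finite data the assumption $g\ne0$ loses nothing. Raise $b'$ slightly so that no example lies on the boundary, and then perturb $g$ slightly. No prediction changes. ∎

## B Halving the activities

### B.1 A regularized maximum

Fix $\tau,\ell>0$ and an integer $K$. For $x<0$ and $e\in\mathbb R^K$, define
$$\psi(x)=-\frac\tau\ell\ln\bigl(1-\exp(x/\tau)\bigr),\qquad\Psi(e)=\min_{r>\max e}\Bigl\{r+\sum_{s=1}^K\psi(e_s-r)\Bigr\}.$$
Differentiation gives
$$\psi'(x)=\frac1{\ell(\exp(-x/\tau)-1)},\qquad\psi''=\frac{\psi'(1+\ell\psi')}\tau.\tag{3}$$
The function of $r$ being minimized is strictly convex and diverges at both ends, so it has a unique minimizer. At that minimizer, the weights $\pi_s=\psi'(e_s-r)$ form a probability vector.

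**Lemma 3.** *Let $\gamma=\tau(1+\ln(1+K/\ell))$. Then:*

1. *$\max e\le\Psi(e)\le\max e+\gamma$.*
2. *$\langle\pi,e\rangle\ge\max e-\gamma$.*
3. *Within distance $\tau/(2\ell+2)$ of each $e_s-r$, the function $\psi$ is defined and $|\psi'''|\le2(1+4\ell)^2/\tau^2$.*

*Proof.* The lower bound in part 1 holds because $\psi\ge0$. For the upper bound, take $r=\max e+\tau\ln(1+K/\ell)$. Each summand is then at most $(\tau/\ell)\ln(1+\ell/K)\le\tau/K$.

For part 2, convexity gives $\psi(-r')\ge\psi(e_s-r)+\pi_s(r-r'-e_s)$ for every $r'>0$. Summing over $s$ and adding $r'$ shows that $\Psi(0)\ge\Psi(e)-\langle\pi,e\rangle$. Now apply part 1 to both values of $\Psi$.

For part 3, $\pi_s\le1$ implies $e_s-r\le-\tau\ln(1+1/\ell)$. The bound $\psi'\le2$ holds up to $-\tau\ln(1+1/(2\ell))$. These two thresholds are at least $\tau/(2\ell+2)$ apart, and (3) gives $\psi'''=\psi''(1+2\ell\psi')/\tau$. ∎

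### B.2 One phase

We use two consequences of (1). For any real values $f_i$ and any orthogonal projection $P$,
$$\|\mathbb E_j[fu]\|^2\le\rho\,\mathbb E_j[f^2],\qquad\mathbb E_j\|Pu\|^2\le\rho\operatorname{rank}P.\tag{4}$$
The first follows from Cauchy–Schwarz, and the second from taking a trace.

**Lemma 4.** *Assume (1). Suppose that $\max_jA_j(y^0)\le t\le\frac12$ and $\Delta:=\Delta(t)\le t$. Then, after $\mathrm{poly}(d,k,1/\rho)$ moves, the inner loop of Algorithm 1 reaches scores $y$ with*
$$\max_jA_j(y)\le t/2,\qquad\max_j|F_j(y)-F_j(y^0)|\le2\Delta.$$

*Proof.* **Parameters.** Let $K=2k$ and $L=\ln(1+k^2\rho/t)$, and set
$$(\tau,\ell)=\begin{cases}\bigl(k\rho,\ 2t/(k\rho)\bigr)&\text{if }k^2\rho\le t,\\[2pt]\bigl(\sqrt{\rho t/L},\ 2\sqrt{t/\rho}\bigr)&\text{otherwise.}\end{cases}$$
We claim that
$$\gamma+2\rho\min\{\ell,K\}+\frac{4\rho t}\tau\min\{1,K/\ell\}\ \le\ 12\sqrt{\rho tL}=\frac\Delta4.\tag{5}$$
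In the first case, $K/\ell=k^2\rho/t\le1$. The three terms are at most $1.7k\rho$, $4k\rho$ and $4k\rho$, and $k\rho\le\sqrt{\rho tL/\ln2}$. In the second case, $L\ge\ln2$ and $K/\ell\le k^2\rho/t$. The three terms are at most $2.5$, $4.9$ and $4$ times $\sqrt{\rho tL}$. This proves (5).

The assumption $\Delta\le t$ forces $t\ge\rho$. Hence $\ell$, $1/\tau$ and $1/\Delta$ are bounded by polynomials in $k$ and $1/\rho$.

**The potential.** Let $\eta=\Delta/t\le1$. Let $e(y)\in\mathbb R^K$ list the numbers $\pm(F_j(y)-F_j(y^0))$, and let $e'(y)\in\mathbb R^K$ list each $\eta A_j(y)$ twice. Define
$$\Omega(y)=\Psi(e(y))+\Psi(e'(y)).$$
Lemma 3 gives $\Omega\ge0$ and $\Omega(y^0)\le2\gamma+\Delta\le2\Delta$. Whenever $\Omega(y)\le\Omega(y^0)$, it also gives
$$\max_j|F_j(y)-F_j(y^0)|\le2\Delta,\qquad\max_jA_j(y)\le2t.\tag{6}$$
Fix such a $y$ with $\max_jA_j(y)>t/2$. We show that one of the candidate moves decreases $\Omega$.

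**The candidates.** Index all $2K$ entries of $e$ and $e'$ by $s$. Their weights $\pi_s$ sum to one within each of the two groups. Up to an additive constant, entry $s$ equals $\mathbb E_{j(s)}f_s(y)$, where $f_s\in\{\Phi,-\Phi,\eta\varphi\}$. All three functions satisfy $|f_s''|\le\frac12$ and $(f_s')^2\le\varphi/2$. By (4) and (6), the vectors $g_s=\mathbb E_{j(s)}[f_s'(y)u]$ satisfy $\|g_s\|^2\le\rho t$.

Call $s$ *heavy* if $\pi_s>1/\ell$. Let $P$ be the orthogonal projection onto the span of the heavy $g_s$, and let $Q=I-P$. Then $\operatorname{rank}P\le2\min\{\ell,K\}$.

Let $\zeta$ be $\sqrt{2d}$ times a uniformly random column of $Q$, with a uniformly random sign. Then $\mathbb E\,\zeta=0$ and $\mathbb E\,\zeta\zeta^\top=2Q$. The candidates are $y_i^\zeta=(1+h^2)y_i+h\langle\zeta,u_i\rangle$.

**Expansion.** For $0<h\le1/\sqrt{2d}$, entry $s$ changes by
$$h\langle g_s,\zeta\rangle+h^2\,\mathbb E_{j(s)}\bigl[yf_s'(y)+\tfrac12f_s''(y)\langle\zeta,u\rangle^2\bigr]+O(d^{3/2}h^3).$$
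The implied constant does not depend on the scores. Indeed $|y_i|\le|y_i^\zeta|+1$, so the first two $h$-derivatives of $y_i^\zeta$ are $O(\sqrt d\,(1+|y_i^\zeta|))$ and the third is zero. The derivatives of $f_s$ have Gaussian decay, which absorbs these factors. For the same reason, the whole change is $O(\sqrt d\,h)$.

We bound $\Omega(y^\zeta)$ from above by keeping both minimizers $r$ fixed and expanding $\psi$. Part 3 of Lemma 3 permits this once $h$ is below an inverse polynomial in $d$, $k$ and $1/\rho$. Averaging over $\zeta$, and using $\|Qu\|^2=1-\|Pu\|^2$, gives
$$\mathbb E_\zeta\,\Omega(y^\zeta)-\Omega(y)\le h^2(S_1+S_2+S_3)+Wh^3.$$
Here $W=\mathrm{poly}(d,k,1/\rho)$ does not depend on $y$, and
$$S_1=\sum_s\pi_s\mathbb E_{j(s)}[f_s''+yf_s'],\qquad S_2=-\sum_s\pi_s\mathbb E_{j(s)}\bigl[f_s''\|Pu\|^2\bigr],$$
$$S_3=\sum_s\frac{\pi_s(1+\ell\pi_s)}\tau\|Qg_s\|^2.$$

**The three terms.** By (2), the first group contributes nothing to $S_1$, and the second contributes $-\sum_s\pi_se_s'$. Part 2 of Lemma 3 gives
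$$S_1\le-\eta\max_jA_j+\gamma\le-\Delta/2+\gamma.$$
The weights total $2$ and $|f_s''|\le\frac12$, so (4) gives
$$S_2\le\rho\operatorname{rank}P\le2\rho\min\{\ell,K\}.$$
Heavy indices contribute nothing to $S_3$. The others have $1+\ell\pi_s\le2$ and total weight at most $2\min\{1,K/\ell\}$, so
$$S_3\le(4\rho t/\tau)\min\{1,K/\ell\}.$$

By (5), $S_1+S_2+S_3\le-\Delta/4$. Choose an inverse polynomial $h$ that also satisfies $h\le\Delta/(8W)$. The best candidate then decreases $\Omega$ by at least $h^2\Delta/8$. Since $0\le\Omega\le2\Delta$, the loop ends within $16/h^2$ moves, and (6) holds throughout. ∎

## C Overall rounding error

**Theorem 3.** *Assume (1). From any initial scores $y^0$, Algorithm 1 makes $\mathrm{poly}(d,k,1/\rho)$ moves and ends at scores $y$ with*
$$\max_j\bigl|\mathbb E_j\mathbf 1\{y>0\}-\mathbb E_j\Phi(y^0)\bigr|\le U(k,\rho).$$
*In particular, the upper bound in Theorem 2 holds.*

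*Proof.* Initially $A_j\le\varphi(0)<\frac12$. By Lemma 4, each phase maintains $\max_jA_j\le t$ and changes the rates by at most $2\Delta(t)$. A phase requires $t\ge\rho$, so there are at most $\log_2(1/\rho)$ phases. At termination $\max_jA_j\le t<\Delta(t)$, so thresholding also costs at most $2\Delta(t)$.

Writing $\chi=k^2\rho$, the total error is at most
$$2\sum_{i\ge1}\Delta(2^{-i})=96\sqrt\rho\,\sum_{i\ge1}\sqrt{2^{-i}\ln(1+2^i\chi)}.$$

If $\chi\ge1$, then $\ln(1+2^i\chi)\le(i+1)\ln(1+\chi)$, and the last sum is $O(\sqrt{\ln(1+\chi)})$.

If $\chi<1$, at most $\log_2(1/\chi)$ terms have $2^i\chi\le1$, and each is at most $\sqrt\chi$. The other terms equal $\sqrt\chi\sqrt{\ln(1+x)/x}$, where $x=2^i\chi>1$ doubles from one term to the next. They total $O(\sqrt\chi)$. Finally, $\chi\le\ln(1+\chi)/\ln2$. ∎

## D Generalization

Algorithm 1 matches rates on the given datasets. To match population rates, one can instead perturb the weights once, independently of the data. The concentration bound we need is a direct consequence of a classical inequality (see also [7]).

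**Theorem 4 (Brascamp–Lieb [6], in Ball's geometric form [3]).** *Let $u_i$ be unit vectors and $c_i>0$, with $\sum_ic_iu_iu_i^\top=I$. If $g\sim N(0,I)$ and the $f_i$ are nonnegative, bounded and measurable, then*
$$\mathbb E\prod_if_i(\langle g,u_i\rangle)^{c_i}\le\prod_i\bigl(\mathbb Ef_i(\langle g,u_i\rangle)\bigr)^{c_i}.$$

The same holds when $\sum_ic_iu_iu_i^\top\preceq I$: complete the sum with eigenvectors of the difference, and give them $f_i=1$.

**Corollary 1.** *Let $\mathcal D_1,\dots,\mathcal D_k$ be $\rho$-spread distributions on $\mathbb R^d$, and let $(a,c)$ attain $\kappa(\sigma)$. Fix $(w,b)$ and draw $g\sim N(0,I)$. With probability at least $1-\delta$, every $j$ satisfies*
$$\bigl|s(\mathcal D_j;aw+g,ab+c)-r_\sigma(\mathcal D_j;w,b)\bigr|\le\kappa(\sigma)+\sqrt{\tfrac\rho2\ln(2k/\delta)}.$$

*Proof.* Let $y(x)=a(\langle w,x\rangle-b)-c$, and put
$$Z(x)=\mathbf 1\{y(x)+\langle g,x\rangle>0\}-\Phi(y(x)).$$
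For each unit vector $x$, this is a centered Bernoulli variable. Hoeffding's lemma gives $\mathbb E_g\exp(\theta Z(x))\le\exp(\theta^2/8)$. For a $\rho$-spread dataset $D$, Theorem 4 with $c_i=1/(\rho|D|)$ then gives
$$\mathbb E_g\exp(\theta\,\mathbb E_DZ/\rho)\le\exp\bigl(\theta^2/(8\rho)\bigr).$$

This extends to $\mathcal D_j$. Apply it to growing i.i.d. samples with any $\rho'>\rho$, pass to the limit using uniform convergence on halfspaces and bounded convergence, and let $\rho'\downarrow\rho$.

Chernoff's method yields $\Pr(|\mathbb E_{\mathcal D_j}Z|>\epsilon)\le2\exp(-2\epsilon^2/\rho)$. A union bound and the definition of $\kappa(\sigma)$ complete the proof. ∎

On $\rho$-spread distributions, any bound on the population rates of the ramp rule, such as Theorem 1 of [14], therefore transfers to a deterministic linear classifier. The additional error is $0.0480\ldots+\sqrt{(\rho/2)\ln(2k/\delta)}$, and the additional failure probability is $\delta$. By Section 4.1, when $k\ge3$ no method that outputs a deterministic linear classifier can lower the constant.
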